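# Round Complexity of Slice-Reweighted Surrogates for Multi-Marginal Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A 3D prior can be combined with 2D slice models by reweighting it with slice density ratios. Chen, Xu and Singh bounded the KL divergence from this surrogate to the $N$-marginal Schrödinger bridge by $O(N\sigma^2)$, under an alignment condition that makes the surrogate exact at noise level $\sigma=0$. We ask what is possible without alignment when the prior may be reweighted, and its slice marginals re-estimated, for $T$ rounds. We allow all randomized methods whose estimation accuracy, potential sizes and number of parallel queries are independent of the slice dimension.

Suppose the bridge potentials are bounded by one and the dependence across slices is at most $\Gamma$ under every bounded slice reweighting. The value $\Gamma=N$ is always valid. The optimal worst-case KL error then stays above a fixed fraction of $N$ for $\Theta(\Gamma/\log\Gamma)$ rounds, and is $\Theta(N\Gamma/T^2)$ once $T\gtrsim\Gamma\log\Gamma$. Both lower bounds also hold for deterministic methods given exact marginals. In the randomized model, a Gaussian example gives error $\Omega(N/T^2)$ while satisfying every hypothesis of the original rate theorem except alignment. The exact rate between the two regimes remains open.

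## 1 Introduction

Slice-based generation of 3D objects combines a prior over whole objects with a 2D model for each slice. Chen, Xu and Singh [1] study a surrogate that reweights the prior by annealed slice density ratios. They compare it with the multi-marginal Schrödinger bridge and prove the rate $O(N\sigma^2)$. This rate needs *noise alignment*, which, as they point out, forces the zero-noise surrogate to equal the bridge.

Without alignment, one must account for how the other slices respond when one slice is reweighted. A natural repair is to measure this response: reweight the prior, fit slice models to the result, and reweight again. Each repetition costs a round of sampling and training.

> How close to the bridge can any such procedure come in $T$ rounds?

**Why more rounds may not help.** A prior can contain many modes that the bridge suppresses. Their effects on the slice marginals can cancel exactly, leaving only one visible. Suppressing that mode exposes the next, and the KL error remains of order $N$.

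### 1.1 The target and the adaptive surrogate

Let $p_0$ be a prior on objects $\theta$. The slices $Y_i=S_i(\theta)$ take values in a standard Borel space $\mathcal X$ and have targets $q_1,\dots,q_N$. For potentials $\psi=(\psi_1,\dots,\psi_N)$, define

$$\frac{d\Pi_\psi}{dp_0}\propto\exp\Big(\sum_i\psi_i(Y_i)\Big),\qquad \mu_i^\psi=(S_i)_\#\Pi_\psi,\qquad \rho_i^\psi=\frac{d\mu_i^\psi}{dq_i}.$$

The bridge $P^\star$ minimizes $\mathrm{KL}(P\|p_0)$ among laws with slice marginals $q_i$. Any $\Pi_\varphi$ with these marginals and $q_i$-integrable potentials is the bridge [2]. The surrogate of [1] takes $\psi_i=-\beta(\tau)w_i\log\rho_i^0$.

**The problems.** For integers $2\le\Gamma\le N$, the class $\mathcal C(N,\Gamma)$ is defined by two conditions. First, $P^\star=\Pi_\varphi$ with $|\varphi_i|\le1$. Second, for all bounded $\psi$ and $g$,

$$\operatorname{Var}_{\Pi_\psi}\Big(\sum_i g_i(Y_i)\Big)\le\Gamma\sum_i\operatorname{Var}_{\Pi_\psi}\big(g_i(Y_i)\big).\tag{1}$$

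By Cauchy–Schwarz, (1) holds whenever the slices form independent groups of size at most $\Gamma$. In particular, it always holds with $\Gamma=N$. It serves a purpose similar to screening in [1], but it is a different hypothesis.

**The methods.** A *$T$-round method* knows $\mathcal X$ and the targets, and may use randomness. In each round it submits at most $M$ tuples $\psi$. For each tuple it receives densities $\widehat\rho_i$ satisfying

$$\|\widehat\rho_i-\rho_i^\psi\|_{L^1(q_i)}\le\delta\qquad(1\le i\le N).$$

It has no other access to the prior. After $T\ge1$ rounds it outputs potentials $\widehat\psi$. Queries and output must satisfy $\int e^{4N|\psi_i|}dq_i\le K$.

The parameters $M,K<\infty$ and $\delta>0$ may depend arbitrarily on $N,\Gamma,T$, but not on the problem or its slice dimension. Define

$$\mathcal E_T(N,\Gamma)=\inf_{\text{methods}}\ \sup_{\substack{\text{problems in }\mathcal C(N,\Gamma)\\ \text{valid answers}}}\mathbb E\,\mathrm{KL}(\Pi_{\widehat\psi}\|P^\star).$$

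The original surrogate uses the single query $\psi=0$. Returning the prior unchanged has error at most $2N$.

### 1.2 Analysis overview and main results

The lower bounds use priors whose structure can be learned only one level per round. The upper bounds repeat the surrogate step with momentum. Throughout, $c,C>0$ denote absolute constants.

**Informal Theorem 1 (A plateau, then a quadratic rate).** On $\mathcal C(N,\Gamma)$, reducing the error to a small fixed fraction of $N$ takes $\Theta(\Gamma/\log\Gamma)$ rounds. For $T\ge C\Gamma\log\Gamma$,

$$\mathcal E_T(N,\Gamma)=\Theta(N\Gamma/T^2).$$

**Informal Theorem 2 (The cost of dropping alignment).** Every $T$-round method has error $\Omega(N/T^2)$ on some Gaussian problem that satisfies the other hypotheses of [1, Corollary 4.2]. A guarantee of $O(N\sigma^2)$ under those hypotheses therefore needs $\Omega(1/\sigma)$ rounds.

Our **contributions** are **(a)** a reduction that handles arbitrary nonlinear reweightings (§2), **(b)** three hard families, the main one being a mixture with exactly cancelling marginals (§3), and **(c)** upper bounds that match both the length of the plateau and the eventual rate (§4).

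## 2 A prior can reveal one level per round

We first describe hard problems on a space of labels. We then hide the labels inside the slices.

**Setup.** Consider a prior $p$ on $L^N$, a common target $q$, and a bridge $P=p_\varphi$ with $dp/dP\in L^2(P)$. Here $p_\psi$ denotes the reweighting of $p$ by $\psi$. Let $\mathcal F_0\subset\dots\subset\mathcal F_T$ be $\sigma$-fields on $L$, with $\mathcal F_0$ trivial. We allow two cases:

- $L$ is finite and $q$ is positive.
- $L=\mathbb R^k$ with $k>T$, $q$ is standard Gaussian, and the first $t$ coordinates generate $\mathcal F_t$.

We call the problem a *chain* if, for $t<T$,

$$\text{all }\psi_i\text{ are }\mathcal F_t\text{-measurable}\ \Longrightarrow\ \text{all }\rho_i^\psi\text{ are }\mathcal F_{t+1}\text{-measurable}.\tag{2}$$

Write $\operatorname{Aff}(Q,Q')=\int\sqrt{dQ\,dQ'}$. The chain has *gap* $b>0$ if

$$\operatorname{Aff}(p_\chi,P)\le e^{-b}\quad\text{for all }\mathcal F_T\text{-measurable }\chi.\tag{3}$$

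A *lift* uses a law $\gamma$ on $\mathcal X$ and a map $\lambda:\mathcal X\to L$ with $\lambda_\#\gamma=q$. Its prior draws labels $(a_i)\sim p$ and then draws the slices independently from $\gamma(\cdot\mid\lambda=a_i)$. All targets are $\gamma$. The lifted bridge has potentials $\varphi_i\circ\lambda$, and independent groups remain independent.

**Proposition 2.1 (Hiding a chain).** *Consider a chain with gap $b$.*

*(i) For every $T$-round method, there are a lift with standard Gaussian targets and valid answers for which the expected KL error, in either direction, is at least $b$.*

*(ii) Suppose $L$ is finite. Consider a deterministic method with $T$ rounds of exact answers, any finite number of queries, and a finite list of outputs. Require only that each $e^{\psi_i}$ be integrable. On some lift with $\mathcal X=[0,1]$, every output has KL error at least $b$ in both directions.*

*Proof sketch.* A query chosen using $t$ levels is nearly uncorrelated with the later levels. By (2), its answer can be simulated using only level $t+1$. See Appendix A. □

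## 3 The gap survives many rounds

All bounds in this section hold for both directions of KL. Theorems 3.1 and 3.2 also hold for the deterministic methods of Proposition 2.1(ii).

**Theorem 3.1 (Plateau).** *If $1\le T\le c\Gamma/\log\Gamma$, then $\mathcal E_T(N,\Gamma)\ge N/200$.*

*Proof sketch.* Mode $s$ of the prior has too much of label $s$ and slightly too little of label $s+1$. Successive mode weights fall by a factor polynomial in $\Gamma$, chosen so that each deficit cancels the next excess. Bounded potentials on $\Gamma$ slices can change weights by $e^{\Theta(\Gamma)}$, which leaves room for order $\Gamma/\log\Gamma$ modes. See Appendix B.1. □

**Theorem 3.2 (Quadratic lower bound).** *For every $T\ge1$,*

$$\mathcal E_T(N,\Gamma)\ge c\,\frac{N\Gamma}{(T+\Gamma)^2}.$$

*Proof sketch.* The labels lie on a cycle, and the bridge corrects a small drift around it. Initially the marginals show this drift only at one edge. See Appendix B.2. □

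**A Gaussian example with screening.** The next result is stated under the hypotheses of [1]. Their constants $\widetilde\Gamma_1$, $K_{\rm data}$ and $C_{\rm post}$ control screening, latent concentration and posterior concentration.

**Theorem 3.3 (Lower bound without alignment).** *For $N\ge2$ and every $T$-round method, there are a Gaussian problem and valid answers with expected KL error at least $N/(192T^2)$. Its slices form independent groups of size at most two. Its bridge potentials and slice log-ratios are $1$-Lipschitz. It satisfies Assumptions 1–8 of [1] at every noise level and smoothing scale, with*

$$\widetilde\Gamma_1=K_{\rm data}=C_{\rm post}=1.$$

The proof is in Appendix B.3.

## 4 Matching upper bounds and the round complexity

Let $[\,\cdot\,]$ denote pointwise clipping to $[-1,1]$. Start from potentials $x=z=0$ and a scalar $A=1$. In each round, set

$$\alpha=\min\Big\{\frac A{16\Gamma},\sqrt{\frac A{4\Gamma}}\Big\},\qquad A^+=A+\alpha,\qquad y=\frac{Ax+\alpha z}{A^+}.$$

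Query $y$ and update

$$x^+=y+\frac{[-\log\widehat\rho]}\Gamma,\qquad z^+=[z-\alpha(\widehat\rho-1)].\tag{4}$$

The first update is a clipped surrogate step with $\Pi_y$ as the prior. Let $A_T$ be the final value of $A$. Output each queried $y$ with probability $\alpha/A_T$, using that round's $\alpha$, and output $0$ with probability $1/A_T$.

**Theorem 4.1 (Accelerated reweighting).** *On $\mathcal C(N,\Gamma)$, this method satisfies*

$$\mathbb E\,\mathrm{KL}(\Pi_{\widehat\psi}\|P^\star)\le CN\Big(\frac\Gamma{T^2}+e^{-T/(64\Gamma)}\Big)+3NT\delta.$$

*The same bound holds for $\mathrm{KL}(P^\star\|\Pi_x)$ at the final $x$.*

Thus one query per round with $\delta=T^{-3}$ suffices. This bound starts to improve after about $\Gamma$ rounds. A variant that also queries $x^+$ shows that the logarithm in Theorem 3.1 is necessary.

**Theorem 4.2 (End of the plateau).** *For every $T\ge1$, and for either direction of KL,*

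$$\mathcal E_T(N,\Gamma)\le CN\sqrt{\frac\Gamma{T\log\Gamma}}.$$

Both theorems are proved in Appendix C.

**Corollary 4.3 (Round complexity).** *Let $T(\varepsilon)$ be the least $T\ge1$ with $\mathcal E_T(N,\Gamma)\le\varepsilon$.*

*(i) For fixed $a\in(0,1/200)$, $T(aN)=\Theta_a(\Gamma/\log\Gamma)$.*

*(ii) For $\varepsilon\le cN/(\Gamma\log^2\Gamma)$, $T(\varepsilon)=\Theta(\sqrt{N\Gamma/\varepsilon})$.*

*Proof.* Part (i) combines Theorems 3.1 and 4.2. When $T\ge128\Gamma\log\Gamma$, the exponential term in Theorem 4.1 is $O(\Gamma/T^2)$. Together with Theorem 3.2, this gives (ii). □

**Practical implications.** A small fixed KL error takes $\Theta(\sqrt N)$ rounds in the worst case, even when slices interact only in pairs. With unrestricted dependence, it takes $\Omega(N)$ and $O(N\log N)$ rounds. Querying many annealing levels in parallel does not change these counts.

## 5 Related work

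**Scaling algorithms.** Simultaneous reweighting goes back to Darroch and Ratcliff [3]. Our queries are approximate, normalized versions of the marginalization oracle in [4]. For two marginals, Allen-Zhu, Li, Oliveira and Wigderson [5, Theorem 4.12] obtain a $T^{-2}$ rate with bounded potentials. Theorem 4.1 follows their linear-coupling argument. It adds the dependence on $N$ and $\Gamma$, estimation errors, and the KL direction used in [1].

**Lower bounds for transport.** He [6] proves lower bounds for particular matrix-scaling algorithms. Augustino et al. [7] give faster multi-marginal transport algorithms and lower bounds for queries to individual cost entries. Our bounds concern all methods that observe entire slice marginals, and we know of no earlier bounds of this form.

**Optimization lower bounds.** Property (2) adapts the zero-chains of [8]. The cycle and Gaussian examples realize Nesterov's tridiagonal quadratic [9] as bridge problems. The plateau is inspired by the smoothed maxima of [10], and hiding structure in random Gaussian directions is familiar from statistical-query bounds [11]. Lower bounds for general convex functions, including the entropy-smooth bound of [12], do not supply a prior with the required marginals and bounded bridge potentials.

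**Dependence conditions.** Condition (1) is a form of spectral independence under external fields. Lemma C.1 is the entropic-independence principle of Anari et al. [13], whose short proof we include.

## 6 Conclusions

Alignment lets one measurement of the slice marginals determine the bridge. Without it, on $\mathcal C(N,\Gamma)$, order $\Gamma/\log\Gamma$ rounds are needed to remove most of the error, and the eventual rate is $N\Gamma/T^2$.

**Open questions.** The bounds do not match throughout $\Gamma/\log\Gamma\ll T\ll\Gamma\log\Gamma$. The lower bounds do not cover randomized methods with exact answers, or methods that inspect joint samples or the prior's score. We also do not prove an upper bound under the screening hypotheses of [1] alone.

## References

[1] H. Chen, S. Xu, V. Singh. Noise-level KL rates for multi-marginal Schrödinger bridge surrogates. NeurIPS, 2026.

[2] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

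[3] J. Darroch, D. Ratcliff. Generalized iterative scaling for log-linear models. *Ann. Math. Statist.*, 1972.

[4] J. Altschuler, E. Boix-Adserà. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Program.*, 2023.

[5] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. arXiv:1704.02315.

[6] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

[7] B. Augustino et al. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[11] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

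[12] J. Aguirre, D. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

[13] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC, 2022.

## A Proof of the hiding proposition

For a query $\psi$ on a lift, write

$$f_i=e^{\psi_i},\qquad \bar f_i=\mathbb E_\gamma[f_i\mid\lambda],\qquad f_i^t=\mathbb E_q[\bar f_i\mid\mathcal F_t].$$

Under $\Pi_\psi$, the labels have law $p_{\log\bar f}$. We identify functions on $L$ with their compositions with $\lambda$.

**Encoding the labels.** Let $Z$ be standard Gaussian in $\mathbb R^k$. For a Gaussian chain, put $\Lambda(Z)=Z$. For a finite chain, take $k=T+1$. Use $Z_t$ to choose a cell of $\mathcal F_t$ inside the previous cell, with the conditional probabilities of $q$. Use $Z_{T+1}$ to choose the label $\Lambda(Z)$.

In both cases $\Lambda(Z)\sim q$. Its $\mathcal F_t$-cell is determined by $Z_{\le t}$, and given that cell it is independent of $Z_{\le t}$.

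Take $\gamma=\mathcal N(0,I_d)$ and $\lambda(x)=\Lambda(V^\top x)$, where $V=(v_1,\dots,v_k)$ is a uniformly random orthonormal frame.

**Queries miss the later levels.** Suppose $t\le T$ and $\psi$ depends on $V$ only through $v_{\le t}$. We claim that

$$\mathbb E\|\bar f_i-f_i^t\|_{L^2(q)}^2\le K/\lfloor d/k\rfloor.\tag{5}$$

Condition on $v_{\le t}$ and $\psi$. Draw $\lfloor d/k\rfloor$ mutually orthogonal frames, each distributed as $(v_{t+1},\dots,v_k)$. Let $Z^{(j)}$ be the Gaussian coordinates along $v_{\le t}$ and the $j$th frame. The functions

$$D_j=\mathbb E_\gamma[f_i\mid Z^{(j)}]-\mathbb E_\gamma[f_i\mid Z_{\le t}]$$

are projections of $f_i$ onto mutually orthogonal subspaces. Hence $\sum_j\|D_j\|_2^2\le K$. Take the first frame to be the true one. The conditional independence above gives $\bar f_i-f_i^t=\mathbb E_\gamma[D_1\mid\lambda]$, and (5) follows by symmetry.

**Replacing the factors.** Compare $p_0$ reweighted by $\prod_j\bar f_j$ with $p_0$ reweighted by $\prod_jf_j^t$. We also allow the $i$th factor in both products to be $f_i$.

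All factors are uniformly bounded in $L^{4N}$. By (5) and interpolation, their differences tend to zero in $L^{2N}$, in probability as $d\to\infty$. Hölder's inequality makes the products close in $L^2(P^\star)$. They are then close in $L^1(p_0)$, because $dp/dP\in L^2(P)$. By Jensen's inequality, the first normalizer is at least

$$\exp\Big(-\|dp/dP\|_{L^2(P)}\sum_j\|\psi_j\|_{L^2(\gamma)}\Big),$$

which is bounded below independently of $d$. The two laws therefore have total variation distance tending to zero in probability.

**Simulating the answers.** The true marginal $\mu_i^\psi$ is obtained using the weight $f_i\prod_{j\ne i}\bar f_j$. In round $t+1$, simulate it using $f_i\prod_{j\ne i}f_j^t$. The simulated density is proportional to

$$(f_i/f_i^t)\,\rho_i^{\log f^t}.$$

By (2), it is determined by the query and $v_{\le t+1}$. Inductively, queries in round $t+1$ depend only on $v_{\le t}$ and the method's randomness. The same holds for the output with $t=T$.

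Fix $\zeta>0$. For large $d$, with probability at least $1-\zeta$, all simulated answers are $\delta$-accurate and the output's label law is within total variation $\zeta$ of some $p_\chi$ covered by (3). Fix a frame for which this holds with probability at least $1-\zeta$ over the method's randomness. To obtain valid answers, replace any inaccurate simulated answer by the exact one.

Both directions of KL dominate $-2\log\operatorname{Aff}$ and can only decrease on passing to labels. A change of $\zeta$ in total variation changes affinity by at most $\sqrt{2\zeta}$. The expected error is therefore at least

$$-2(1-\zeta)\log\big(e^{-b}+\sqrt{2\zeta}\big),$$

which exceeds $b$ for small $\zeta$. This proves (i).

**Exact answers.** Take $\gamma$ uniform on $[0,1]$. Lyapunov's convexity theorem allows a measurable set to be split in any prescribed proportions while finitely many given integrable functions keep the same mean on every piece.

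After receiving the queries of round $t+1$, refine the current partition according to $\mathcal F_{t+1}$, in the proportions given by $q$. Preserve the means of every $f_i$ submitted so far. At the end, refine into labels, also preserving the means of the output weights.

In the resulting lift, $\bar f_i=f_i^t$ for every query of round $t+1$, so all simulated answers were exact. Every output has label law $p_\chi$ with $\chi$ measurable for $\mathcal F_T$. This proves (ii). □

## B Proofs of the lower bounds

Each construction is a chain on $2h$ slices. We use $\lfloor N/(2h)\rfloor\ge N/(4h)$ independent copies and give leftover slices independent labels with law $q$. Property (2) is preserved, and the gaps add. In B.1 and B.2 we take $h=\lfloor\Gamma/2\rfloor$, so (1) holds on every lift.

### B.1 The plateau

By choosing $c$ small, we may assume that $h$ is large and $T\log(4h^2)\le h/20$. Put

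$$m=T+1\le h,\qquad\eta=\frac1{2mh},\qquad\epsilon=e^{-h/10}.$$

Let $L=\{0,\pm1,\dots,\pm m\}$, with $q(\pm s)=\eta$ for $s\ge1$ and $q(0)=1-1/h$. The cells of $\mathcal F_t$ are the singletons $\pm1,\dots,\pm t$ and their complement $C_t$.

Let $\omega$ be the law of $(a,-a)$ for $a\sim q$. Write $q^s$ and $\omega^s$ for $q$ and $\omega$ conditioned on $a\in C_s$. For $1\le s\le m$, define signed measures

$$d_s=\delta_s-q^s,\qquad U_s=\delta_{(s,s)}-\omega^s,\qquad V_s=d_s\otimes\delta_{-s}+\delta_{-s}\otimes d_s,$$

and set $d_{m+1}=0$, $V_{m+1}=0$. Both $U_s$ and $V_s$ are symmetric, have mass zero, are supported on $C_{s-1}^2$, and have marginals $d_s$. Set

$$\nu_s=\omega+\tfrac12U_s-\tfrac\eta4V_{s+1},\qquad\pi_s=(\eta/2)^{s-1}.$$

Each $\nu_s$ is a probability law. Indeed, $\omega-\omega^s/2\ge\omega/3$, and the last term subtracts mass only at the two points $\pm(s+1,-s-1)$, taking $\eta/4$ from each.

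Let $\Delta$ be the law of $(a,\dots,a)\in L^{2h}$ for $a\sim q$. The prior $p$ is the normalization of

$$\widetilde p=\sum_{s=1}^m\pi_s\nu_s^{\otimes h}+\epsilon\,\omega^{\otimes h}+\epsilon^2e^{-h}\Delta.\tag{6}$$

**The marginals telescope.** Reweight (6) by $\mathcal F_t$-measurable potentials and examine the unnormalized marginal of one slice. Negation preserves $\mathcal F_t$, so the last two terms contribute $\mathcal F_t$-measurable densities. A term with $s\le t$ additionally involves only $C_s,C_{s+1}$ and the labels $s,\pm(s+1)$. Its contribution is $\mathcal F_{t+1}$-measurable.

For $s>t$, the weight of each pair is constant on the supports of $U_s$ and $V_{s+1}$. Each pair thus has the same total weight under $\nu_s$ as under $\omega$. The contribution of $\nu_s^{\otimes h}$ is that of $\omega^{\otimes h}$ plus a multiple of $d_s/2-\eta d_{s+1}/4$, with coefficient independent of $s$. Finally,

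$$\sum_{s>t}\pi_s\big(\tfrac12d_s-\tfrac\eta4d_{s+1}\big)=\tfrac12\pi_{t+1}d_{t+1}.$$

This proves (2).

**The bridge potentials are bounded.** Minimize

$$G(\varphi)=\int e^{\sum_i\varphi(a_i)}\,d\widetilde p\qquad\text{subject to}\quad\int\varphi\,dq=0.$$

The last term of (6) gives

$$G(\varphi)\ge\epsilon^2e^{-h}\eta\,e^{2h\max\varphi},\tag{7}$$

so a minimizer $\varphi$ exists. The first-order condition says that the average slice marginal of $P=p_\varphi$ is $q$. The prior is invariant under permuting pairs and swapping within a pair. Hence every marginal is $q$, and $P$ is the bridge.

Test $G$ at $-\tfrac12\operatorname{sign}(a)$. A pair has total weight $1$ under $\omega$ and at most $(1+e^{-1})/2+e\eta\le0.7$ under $\nu_s$. Thus

$$G(\varphi)\le2(0.7)^h+\epsilon+\epsilon^2\le\epsilon(1+2\epsilon).\tag{8}$$

At the minimizer, the middle term of (6) contributes $\epsilon W^h$, where $W=\int e^{\varphi(a)+\varphi(-a)}dq\ge1$ by Jensen. Consequently,

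$$1\le W^h\le1+2\epsilon,\qquad\|P-\omega_\varphi^{\otimes h}\|_{\rm TV}\le2\epsilon.\tag{9}$$

Taking one marginal in (9) gives

$$\big|e^{\varphi(a)+\varphi(-a)}/W-1\big|\le2\epsilon/\eta.$$

Since $\eta\ge1/(2h^2)$, we have $\varphi(a)+\varphi(-a)=o(1)$ uniformly as $h\to\infty$. Equations (7) and (8) give $\max\varphi\le0.55+o(1)$. Therefore $|\varphi|\le1$ for large $h$.

**The last mode remains hidden.** Let $E$ be the event that every pair has the form $(a,-a)$ and at least half the pairs are $(0,0)$. By (9), $\omega_\varphi(0,0)\ge1-2/h$, and

$$P(E^c)\le2\epsilon+2^h(2/h)^{h/2}\le3\epsilon.$$

On pairs $(a,-a)$ we have $\nu_s\le\omega$, and $\nu_s(0,0)\le\omega(0,0)/2$. The only atom of $\Delta$ in $E$ is the zero configuration, where $\Delta\le e\,\omega^{\otimes h}$. It follows that

$$\widetilde p\le3\epsilon\,\omega^{\otimes h}\quad\text{on }E.$$

An $\mathcal F_T$-measurable $\chi$ gives the same total weight to $\nu_m^{\otimes h}$ and $\omega^{\otimes h}$. Also, $\pi_m\ge(4h^2)^{-T}\ge\sqrt\epsilon$. Hence $p_\chi(E)\le3\epsilon/\pi_m\le3\sqrt\epsilon$, and

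$$\operatorname{Aff}(p_\chi,P)\le\sqrt{p_\chi(E)}+\sqrt{P(E^c)}\le e^{-h/50}.$$

The copies have total gap at least $N/200$. Proposition 2.1 proves Theorem 3.1. □

### B.2 The cycle

Put $m=4(T+h)$ and $u=h/m$. Let $q$ be uniform on $L=\{0,\dots,m-1\}$. The first $h$ slices share a label $a$, and the other $h$ share a label $a'$.

Let $P$ be uniform on the $2m$ pairs with $a'=a$ or $a'=a+1\pmod m$, and set $p\propto e^{-u(a'-a)}P$. Then $P$ is the bridge, with potentials $-a/m$ and $a'/m$ on the two groups.

The cells of $\mathcal F_t$ are $I_t=\{t,\dots,m-1-t\}$ and the remaining singletons. Under an $\mathcal F_t$-measurable reweighting, all pairs $(a,a)$ inside $I_t$ have one common mass. All pairs $(a,a+1)$ inside $I_t$ have $e^{-u}$ times that mass. Both marginals are therefore constant on $I_{t+1}$, which proves (2).

At $t=T$, there are $m-2T-1\ge m/2$ labels $a$ with $a,a+1\in I_T$. Summing their contributions to the squared Hellinger distance gives

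$$1-\operatorname{Aff}(p_\chi,P)\ge\frac18\min_v\big\{(v-1)^2+(ve^{-u/2}-1)^2\big\}\ge\frac{(1-e^{-u/2})^2}{16}\ge\frac{u^2}{256}.$$

The total gap is at least $Nu^2/(1024h)\ge cN\Gamma/(T+\Gamma)^2$. Proposition 2.1 proves Theorem 3.2. □

### B.3 The Gaussian example

Take $h=1$ and $k=2T$. Let $J$ be the $k\times k$ matrix with entries $-1/2$ next to the diagonal and zero elsewhere. Then $\|J\|<1$. Define

$$\Sigma=\begin{pmatrix}I&J\\J&I\end{pmatrix},\qquad u_j=\frac{k+1-j}{k^{3/2}},\qquad w=(I+J)u=\frac{k+1}{2k^{3/2}}e_1.$$

For the label pair $(X,X')$, take $p=\mathcal N(-(w,w),\Sigma)$ and $P=\mathcal N(0,\Sigma)$. Then $dP/dp\propto e^H$ with $H=u^\top(X+X')$, so $P$ is the bridge. We have $|u|,|w|\le1$, which gives the Lipschitz claims.

**The chain and its gap.** Under $p$, the vector $X_{\ge t+2}$ is standard Gaussian and independent of $(X_{\le t+1},X'_{\le t})$. The same holds with $X,X'$ exchanged. This proves (2).

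An $\mathcal F_T$-measurable reweighting preserves the conditional law given $O=(X_{\le T},X'_{\le T})$. The conditional laws under $p$ and $P$ are Gaussians related by the linear tilt $H$. Their affinity is $\exp(-\operatorname{Var}(H\mid O)/8)$, and this bounds the joint affinity.

By symmetry and convexity, the conditional variance is the minimum of $2v^\top(I+J)v$ over vectors agreeing with $u$ after coordinate $T$. With $v_0=v_{k+1}=0$,

$$2v^\top(I+J)v=\sum_{j=0}^k(v_j-v_{j+1})^2\ge\frac{k-T}{k^3}=\frac1{8T^2}.$$

The total gap is at least $\lfloor N/2\rfloor/(64T^2)\ge N/(192T^2)$. Apply Proposition 2.1(i).

**The hypotheses of [1].** The lift in Appendix A is Gaussian, with $J$ replaced by $VJV^\top$. Its potentials and slice log-ratios are affine, so Assumptions 1–5 hold. Every annealed surrogate has the same covariance as the prior.

Add observation noise of variance $\xi^2$. Changing one noisy slice translates the conditional laws in its own pair and leaves all other slices unchanged. For the first observation in a pair, the regression matrices are $I/(1+\xi^2)$ and $VJV^\top/(1+\xi^2)$. For the second, they are blocks of $\Sigma_V(\Sigma_V+\xi^2I)^{-1}$, where $\Sigma_V$ is the lifted pair covariance. All have norm at most one. Assumption 6 thus holds with profile $(1,1,0,\dots)$.

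Each slice has conditional covariance at most $I$ given the noisy past. Given all noisy slices, the joint covariance is at most $\xi^2I$. Gaussian concentration gives Assumptions 7 and 8 with $K_{\rm data}=C_{\rm post}=1$. □

## C Proofs of the upper bounds

### C.1 Common estimates

Write $\langle g,\psi\rangle=\sum_i\int g_i\psi_i\,dq_i$, with norm $\|\cdot\|$, and put

$$F(\psi)=\mathrm{KL}(P^\star\|\Pi_\psi),\qquad R(\psi)=\mathrm{KL}(\Pi_\psi\|P^\star).$$

Since $|\varphi_i|\le1$, each of $F(\psi)$, $R(\psi)$ and $|\log\rho_i^\psi|$ is at most $2N(1+\|\psi\|_\infty)$. Expanding the densities gives

$$F(\psi')=F(\psi)+\langle\rho^\psi-1,\psi'-\psi\rangle+\mathrm{KL}(\Pi_\psi\|\Pi_{\psi'}).\tag{10}$$

In particular, $F$ is convex.

**Lemma C.1.** *On $\mathcal C(N,\Gamma)$, for bounded $\psi,\psi',u$,*

$$F(\psi+u/\Gamma)\le F(\psi)+\Gamma^{-1}\langle1,\rho^\psi(e^u-1)-u\rangle,\tag{11}$$

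$$\sum_i\mathrm{KL}(\mu_i^{\psi'}\|\mu_i^\psi)\le\Gamma\,\mathrm{KL}(\Pi_{\psi'}\|\Pi_\psi).\tag{12}$$

*Proof.* Put $v_i=e^{u_i}-1$, $w_i=v_i/(1+sv_i)$, and

$$Q(s)=\log\mathbb E_{\Pi_\psi}\prod_i(1+sv_i)^{1/\Gamma},\qquad0\le s\le1.$$

Taking moments under the corresponding reweighted law, (1) gives

$$Q''(s)=\Gamma^{-2}\operatorname{Var}\Big(\sum_iw_i\Big)-\Gamma^{-1}\sum_i\mathbb Ew_i^2\le0.$$

Thus $Q(1)\le Q'(0)$, which is (11). For $u_i=\log(d\mu_i^{\psi'}/d\mu_i^\psi)$, we have $Q'(0)=0$. The variational formula for KL then gives (12). □

Suppose $A^+=A+\alpha$ and $A^+y=Ax+\alpha z$. Fix bounded potentials $v$. Applying (10) from $v$ to $x$, and from $v$ to $\varphi$, gives

$$AF(x)\ge A^+F(v)+A^+\langle\rho^v-1,y-v\rangle+\alpha R(v)-\alpha\langle\rho^v-1,z-\varphi\rangle.\tag{13}$$

If $|z|\le1$ and $z^+=[z-\alpha g]$, then

$$\alpha\langle g,z-\varphi\rangle\le\tfrac12\|z-\varphi\|^2-\tfrac12\|z^+-\varphi\|^2+\langle1,m_\alpha(g)\rangle,\tag{14}$$

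where $m_\alpha(g)=\min\{\alpha^2g^2/2,\,2\alpha|g|\}$. To see this, expand the projection inequality $(z-\alpha g-z^+)(\varphi-z^+)\le0$. The remainder is $\alpha g(z-z^+)-(z-z^+)^2/2$, and $|z-z^+|\le2$.

### C.2 Proof of Theorem 4.1

Put $g=\widehat\rho-1$. The value $u=[-\log\widehat\rho]$ maximizes $u-\widehat\rho(e^u-1)$ over $[-1,1]$. This maximum is at least $\min\{g^2,|g|\}/8$, as follows by testing $u=-[g]/4$ and using $e^u\le1+u+u^2$. Hence (11) gives

$$F(x^+)\le F(y)-\frac1{8\Gamma}\langle1,\min\{g^2,|g|\}\rangle+N\delta.$$

Our choice of $\alpha$ ensures $m_\alpha(g)\le A\min\{g^2,|g|\}/(8\Gamma)$. Let $\Phi=AF(x)+\|z-\varphi\|^2/2$. Combining these estimates with (13) at $v=y$ and with (14) yields

$$\Phi^++\alpha R(y)\le\Phi+(A^++2\alpha)N\delta.$$

Initially $\Phi\le5N/2$, and $R(0)\le2N$. After summation, both errors in the theorem are at most $9N/(2A_T)+3NT\delta$.

While $A\le64\Gamma$, each round multiplies $A$ by $1+1/(16\Gamma)$. Afterwards each round increases $\sqrt A$ by at least $1/(6\sqrt\Gamma)$. One phase lasts at least $T/2$ rounds, so

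$$A_T\ge\min\{e^{T/(64\Gamma)},\,T^2/(144\Gamma)\}.$$

All potentials are bounded by $1+T$, so the required $K$ depends only on $N,T$. □

### C.3 Proof of Theorem 4.2

Put $\beta=\sqrt{\Gamma/(T\log\Gamma)}$. If $\beta>1/2$, output $0$. Otherwise use the constant step

$$\alpha=\frac{\beta\log\Gamma}{32\Gamma}.$$

First suppose the answers are exact. Initialize $x,z,A$ and form $A^+,y$ as in §4, but use two rounds per update:

$$x^+=y-\frac\beta\Gamma\log\rho^y,\qquad g=\rho^{x^+}-1,\qquad z^+=[z-\alpha g].$$

**Progress at the new point.** Define

$$I=\langle g,y-x^+\rangle,\qquad D=\mathrm{KL}(\Pi_{x^+}\|\Pi_y),\qquad S=\sum_i\mathrm{KL}(\mu_i^{x^+}\|q_i).$$

By (12),

$$I=\frac\beta\Gamma\Big(S-\sum_i\mathrm{KL}(\mu_i^{x^+}\|\mu_i^y)+\sum_i\mathrm{KL}(q_i\|\mu_i^y)\Big)\ge\frac\beta\Gamma S-\beta D.$$

Convexity, $F(z)\le4N$, and (10) give

$$AF(x)+4N\alpha\ge A^+F(y)=A^+\big(F(x^+)+I+D\big).$$

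Add $\beta$ times this inequality to $1-\beta$ times (13) at $v=x^+$. We obtain

$$AF(x)+4N\alpha\beta\ge A^+F(x^+)+\frac{A^+\beta}\Gamma S+(1-\beta)\alpha\big(R(x^+)-\langle g,z-\varphi\rangle\big).\tag{15}$$

**The logarithmic gain.** Let $\kappa(r)=r\log r-r+1$. For $\alpha\le e^{-4}$,

$$m_\alpha(r-1)\le\frac{8\alpha}{\log(1/\alpha)}\kappa(r).$$

For $r\ge\alpha^{-1/2}$, this follows from $\kappa(r)\ge r\log(1/\alpha)/4$. For smaller $r$, it follows from $\kappa(r)\ge\sqrt\alpha\,(r-1)^2/2$ and $\sqrt\alpha\log(1/\alpha)\le1$.

Our step satisfies $\alpha\le\min\{e^{-4},\Gamma^{-1/2}\}$. Therefore $\langle1,m_\alpha(g)\rangle\le\beta S/\Gamma$. Combine (14) and (15), use $A^+\ge1$, and sum over $n=\lfloor T/2\rfloor$ updates:

$$(1+n\alpha)F(x_n)+(1-\beta)\alpha\sum_{j=1}^nR(x_j)\le\frac52N+4Nn\alpha\beta.$$

Both $F(x_n)$ and the average of $R(x_j)$ are at most $5N/(n\alpha)+8N\beta\le CN\beta$. Output $x_n$ or a uniformly chosen $x_j$, according to the desired direction of KL.

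**Inexact answers.** Clip each answer to the known range $|\log\rho_i^\psi|\le2N(1+\|\psi\|_\infty)$. Exact and inexact iterates then have uniform bounds depending only on $N,T$. On such bounded sets, $\psi\mapsto\rho^\psi$, the updates, $F$ and $R$ are Lipschitz in the norm $\sum_i\|\cdot\|_{L^1(q_i)}$. Their constants depend only on $N,T$, because the relevant densities with respect to $P^\star$ are bounded above and below.

By induction, a sufficiently small $\delta=\delta(N,\Gamma,T)>0$ changes each final error by at most $N\beta$. This proves the theorem. □
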